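# Line Searches for the Multiobjective Variable Metric Method Need Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable metric method of Chen, Li and Yang uses one BFGS matrix for all objective functions. The Armijo line search obstructs its superlinear convergence, and the global convergence of the aggregated line search proposed as a replacement was left open. We first show that the aggregated method has an attracting cycle of noncritical points on a smooth strongly convex problem. Our main theorem shows that no memoryless test resolves the conflict. Take any relaxation of the Armijo test that inspects only the current step and respects elementary symmetries. Then the method either cycles on a strongly convex bi-objective problem in the plane, or converges only linearly on a fixed pair of quadratics from an open set of initial data. Finally, we prove that one stored number restores global convergence, and also superlinear convergence when the limit has a unique multiplier, with no assumption on the generated matrices.

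**Keywords** Multiobjective optimization · Variable metric method · Line search · Maratos effect · Superlinear convergence

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
where the components $F_1,\dots,F_m$ of $F$ are smooth. The steepest descent method [1] treats (MOP) by solving one quadratic program per iteration. Newton and quasi-Newton methods [2–4] converge superlinearly, but they keep $m$ matrices and solve quadratically constrained subproblems. To combine the two advantages, several authors [5–7] use one positive definite matrix $B$ and compute the direction $d$ from
$$\min_{d\in\mathbb R^n}\ \max_{i}\ \nabla F_i(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}Bd.\tag{1}$$

The difficulty then lies in the step size. Fix $\sigma\in(0,1)$. Chen, Li and Yang [6] observed that the Armijo test
$$F_i(x+\alpha d)-F_i(x)\le\sigma\alpha\nabla F_i(x)^{\mathrm T}d,\qquad i=1,\dots,m,\tag{A}$$
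may reject $\alpha=1$ arbitrarily close to a solution. This is a form of the Maratos effect [8]. They replaced (A) by the aggregated test
$$F_\lambda(x+\alpha d)-F_\lambda(x)\le\sigma\alpha\theta,\qquad F_\lambda:=\sum_i\lambda_iF_i,\tag{AA}$$
where $\lambda$ and $\theta$ are the multiplier and the optimal value of (1). They proved local superlinear convergence, assuming that the BFGS matrices stay uniformly positive definite and bounded and approximate the weighted Hessian.

Global convergence under (AA) was left open in [6] and is again recorded as open in [9, Remark 3.3]. Later work [9, 10] rescales the gradients in (1). The superlinear convergence result in [10, Theorem 3.1] assumes both unit steps and a Dennis–Moré condition.

For one strongly convex objective there is no such conflict: BFGS with Armijo backtracking and $\sigma<1/2$ converges globally and superlinearly from every initial point and every positive definite matrix [11]. Does (AA), or any other relaxation of (A), do the same for several objectives? We prove three results.

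1. The test (AA) does not. The algorithm of [6] fails on an open set of starting points of a strongly convex problem, and the failure persists under perturbation (Theorem 1).
2. No memoryless relaxation of (A) does, even if it knows all objectives and all their derivatives along the whole trial step (Theorem 2). This is the main result.
3. A rule that remembers one number does, provided that the limit has a unique multiplier (Theorem 3).

The closest earlier counterexamples concern particular step size rules. Chamberlain [12] showed that changing the weights of a merit function can make a constrained variable metric method cycle. Prescribing a symmetric orbit and then interpolating an objective is an established technique for nonconvex BFGS counterexamples [13, 14], and a quarter-turn construction is used for vector conjugate gradient methods in [15]. Theorem 2 differs in that the test is arbitrary and the objectives are strongly convex. Its proof takes one step that a fast method must accept and closes it into a periodic orbit by means of Armijo steps. The safeguard in Theorem 3 adapts the watchdog and stabilization ideas of [16, 17].

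Sect. 2 collects two tools, and Sect. 3 defines the method and the class of tests. The three theorems are proved in Sects. 4, 5 and 6. Sect. 7 concludes.

## 2 Preliminaries

We write $\Delta_m$ for the unit simplex, $e_1,e_2$ for the standard basis of $\mathbb R^2$, and $\|v\|_H^2=v^{\mathrm T}Hv$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Put
$$r(x):=\min_{\lambda\in\Delta_m}\|\nabla F_\lambda(x)\|.$$
A point $x$ is Pareto critical if $r(x)=0$. For strictly convex objectives, such a point is Pareto optimal [2, Theorem 3.1].

**Definition 1** A function $f$ is *regular* if it is $C^\infty$ and $\mu I\le\nabla^2f\le LI$ on $\mathbb R^n$ for some $L\ge\mu>0$. A problem is regular if all its objectives are.

For $B>0$ and $s^{\mathrm T}y>0$, the BFGS update is the positive definite matrix
$$U(B,s,y):=B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs}+\frac{yy^{\mathrm T}}{s^{\mathrm T}y}.$$

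**Lemma 1** *Let $B^+=U(B,s,y)$.*

(a) *$B^+s=y$, $\ U(B^+,s,Bs)=B$, and $\det B^+=\det B\cdot s^{\mathrm T}y/s^{\mathrm T}Bs$.*

(b) *For every $v$,*
$$\|v\|^2_{(B^+)^{-1}}=\Big\|v-\frac{s^{\mathrm T}v}{s^{\mathrm T}y}\,y\Big\|^2_{B^{-1}}+\frac{(s^{\mathrm T}v)^2}{s^{\mathrm T}y}.$$

(c) *If $n=2$ and $0\ne v\perp s$, then $B^+=vv^{\mathrm T}/\|v\|^2_{B^{-1}}+yy^{\mathrm T}/s^{\mathrm T}y$. Consequently, $U(B,s,B's)=B'$ whenever $B'>0$ and $\|v\|_{(B')^{-1}}=\|v\|_{B^{-1}}$.*

*Proof* Parts (a) and (b) follow from the definition and the standard determinant and inverse formulas. In (c), the symmetric matrix $B-Bss^{\mathrm T}B/s^{\mathrm T}Bs$ annihilates $s$ and maps $B^{-1}v$ to $v$, which determines it. The last claim follows because $U(B',s,B's)=B'$. ∎

The next lemma uses a familiar smoothing argument; compare [18].

**Lemma 2** *Let $\phi$ be $C^\infty$ near a compact set $K$, with $\nabla^2\phi>0$ on $K$. Suppose that*
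$$\phi(x')>\phi(x)+\nabla\phi(x)^{\mathrm T}(x'-x)\quad\text{for all distinct }x,x'\in K.\tag{2}$$
*Then some regular function coincides with $\phi$ near $K$.*

*Proof* There are $\mu>0$ and a compact neighborhood $W$ of $K$ such that
$$\phi(x')\ge\phi(x)+\nabla\phi(x)^{\mathrm T}(x'-x)+\mu\|x'-x\|^2,\qquad x,x'\in W.$$
This follows from Taylor's formula for nearby pairs, and from (2) and compactness for the other pairs.

For $x'\in\mathbb R^n$, let $G(x')$ be the maximum of the right-hand side over $x\in W$. Then $G=\phi$ on $W$, and $G-\mu\|\cdot\|^2$ is convex and Lipschitz. Each mollification $G_\epsilon$ therefore has a bounded Hessian that is at least $2\mu I$. Moreover, $G_\epsilon\to\phi$ in $C^2$ on compact subsets of $\operatorname{int}W$. Take a smooth cutoff $\chi$ supported in $\operatorname{int}W$ and equal to one near $K$. For small $\epsilon$, the function $G_\epsilon+\chi(\phi-G_\epsilon)$ has the required properties. ∎

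## 3 Variable Metric Method and Memoryless Tests

A vector $d$ solves (1) with multiplier $\lambda\in\Delta_m$ if and only if, with $g=\nabla F_\lambda(x)$,
$$Bd=-g,\qquad \nabla F_i(x)^{\mathrm T}d\le g^{\mathrm T}d\quad(i=1,\dots,m).\tag{3}$$
Equality holds whenever $\lambda_i>0$, and $\theta=-\frac12d^{\mathrm T}Bd$. The direction vanishes exactly at critical points. For $m=2$, the multiplier is unique if and only if the two gradients differ.

**Algorithm 1** (variable metric method with a given test)

*Data:* $x_0$, $B_0>0$, and $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $d_k,\lambda^k,g_k$ from (3) at $(x_k,B_k)$. Stop if $d_k=0$.
2. Let $\alpha_k$ be the first of $1,\gamma,\gamma^2,\dots$ that the test accepts.
3. Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=\nabla F_{\lambda^k}(x_{k+1})-g_k$ and $B_{k+1}=U(B_k,s_k,y_k)$.

Strong convexity gives $s_k^{\mathrm T}y_k>0$. With (AA) and $B_0=I$, this is the algorithm VMM-BFGS of [6]. For given step sizes, the iteration commutes with invertible affine changes of variables and with a common positive scaling of the objectives, when $B$ is transformed as a Hessian. The tests (A) and (AA) are invariant under these changes.

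**Definition 2** A *memoryless test* is a rule that accepts or rejects $\alpha$ as a function of $x,B,\lambda,d,\alpha$ and the germ of $F$ along the segment $[x,x+d]$, and that has the following two properties.

- (T1) It accepts $\alpha$ whenever (A) holds.
- (T2) Its decision is unchanged by adding constants to the objectives, by relabeling them, and by the changes of variables $x\mapsto z-x$, $z\in\mathbb R^n$.

Dependence on the germ means that two problems which agree near the segment receive the same decision. No continuity or computability is required.

**Example 1** Averaging (A) with the weights $\lambda$ gives (AA), so both are memoryless tests. Another is the rule that accepts $\alpha$ if (A) holds, or if both (AA) and $r(x+\alpha d)\le r(x)/2$ hold. Tests may also use Hessians, or tolerances that depend on $\|d\|$.

## 4 Failure of the Aggregated Line Search

**Theorem 1** *There are a regular problem with $n=m=2$ and a nonempty open set of starting points from which Algorithm 1, with (AA) and $B_0=I$, takes only unit steps and approaches a cycle of four noncritical points. This persists under perturbations of the objectives that are sufficiently small in $C^2$ near the cycle.*

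*Proof* Let $R$ be the counterclockwise rotation by $\pi/2$, and let $p=(-\frac12,-\frac12)$, so that $Rp=p+e_1$. For $t\in(\frac12,1)$ put
$$\hat B=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad P=R\hat BR^{\mathrm T}=\begin{pmatrix}1&-t\\-t&1\end{pmatrix}.$$
Define an even function $f$ near $\{\pm p,\pm Rp\}$ by the quadratics with
$$\begin{aligned}f(p)&=\tfrac12,&\nabla f(p)&=(-1,-t),&\nabla^2f(p)&=P,\\ f(Rp)&=0,&\nabla f(Rp)&=(0,-2t),&\nabla^2f(Rp)&=P+2e_1e_1^{\mathrm T}.\end{aligned}$$
The tangent plane at $p$ takes the values $-\frac12,\ -\frac12-t,\ \frac12-t$ at $Rp,-p,-Rp$. The tangent plane at $Rp$ takes the values $0,-2t,-2t$ at $p,-p,-Rp$. Thus (2) holds. Extend $f$ by Lemma 2 and replace it by its even part.

Set $F_1=f$ and $F_2(x)=f(R^{\mathrm T}x)$. The rotation $R$ interchanges the two objectives.

At $(p,\hat B)$ we have $\hat Be_1=-\nabla F_1(p)$ and $\nabla F_2(p)^{\mathrm T}e_1=-2t<-1$. By (3), $\lambda=(1,0)$ and $d=e_1$. The unit step satisfies (AA) strictly, since $-\frac12<-\frac\sigma2$. Furthermore, $y=(1,-t)=Pe_1$, so Lemma 1(c) shows that the next state is $(Rp,R\hat BR^{\mathrm T})$. By symmetry, the orbit has period four.

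It remains to prove attraction. The strict inequalities above persist near $(p,\hat B)$. There, one iteration followed by a rotation back is the smooth map
$$\Psi_t(x,B)=(R^{\mathrm T}x^+,R^{\mathrm T}B^+R),$$
where $s=-B^{-1}\nabla f(x)$, $x^+=x+s$ and $B^+=U(B,s,\nabla f(x^+)-\nabla f(x))$. This map involves only the two local quadratics, so its Jacobian at the fixed point $(p,\hat B)$ extends continuously to $t=\frac12$. We compute the Jacobian at that value.

Let $(\xi,E)$ be a variation of $(x,B)$, and let $(\xi^+,E^+)$ be the induced variation of $(x^+,B^+)$. Differentiating $Bs=-\nabla f(x)$ and the secant equation gives
$$\xi^+=\xi-\tfrac43P(P\xi+Ee_1),\qquad E^+e_1=2\xi_1^+e_1.$$
Hence the range of the Jacobian lies in the subspace of variations $\xi=(u,v)$, $E=\operatorname{diag}(w,-2v)$. On this subspace,
$$\xi^+=\tfrac13(-2u+4v-4w,\ 4u-2v+2w).$$
Differentiating $\det B^+=\det B\,(1+s^{\mathrm T}\nabla f(x^+)/s^{\mathrm T}Bs)$ gives
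$$2\xi_1^++E^+_{22}=w-2v+\tfrac34\big(v+3\xi_1^+-\tfrac32\xi_2^+\big).$$
The new coordinates $(u,v,w)$ are $(\xi_2^+,-\xi_1^+,E_{22}^+)$. The Jacobian therefore acts on the subspace by
$$\frac1{12}\begin{pmatrix}16&-8&8\\8&-16&16\\-20&-2&-1\end{pmatrix}.$$
The characteristic polynomial is $\zeta^3+\frac1{12}\zeta^2-\frac13$. Its roots lie in the open unit disc because $\frac1{12}+\frac13<1$.

Fix $t>\frac12$ close to $\frac12$. In a suitable norm, the four-step map is then a contraction of a small ball about $(p,\hat B)$ into its interior. This property persists under $C^2$-small perturbations of $F$. Finally, a linear change of variables turns $\hat B$ into $I$. ∎

**Remark 1** Each step of the cycle minimizes $F_{\lambda^k}$ exactly along the search line. An exact line search on the aggregated function therefore follows the same cycle.

## 5 Necessity of Memory

### 5.1 A Quadratic Problem

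Following the pattern of [6, Example 2], we use two quadratics with different curvatures:
$$Q_i(x)=\frac{A_i}2\|x\|^2-e_1^{\mathrm T}x,\quad x\in\mathbb R^2,\qquad A_1=\frac12,\quad A_2=\frac{40}{1-\sigma}.\tag{Q}$$
For $x=\rho(\cos\varphi,\sin\varphi)$, put $\nu=(\cos\varphi,\sin\varphi)$ and $t=(\sin\varphi,-\cos\varphi)$. We describe a matrix $B>0$ by the coordinates
$$b=t^{\mathrm T}Bt,\qquad w=-\nu^{\mathrm T}Bt,\qquad c=\det B/b.$$
Let $\underline\alpha=\gamma(1-\sigma)/A_2$ and $C=2+2/\underline\alpha$. Let $\mathcal U$ be the nonempty open set of pairs $(x,B)$ with
$$0<\varphi<\delta,\quad|\rho-1|<\delta,\quad0<w<\delta,\quad1<\rho b<2,\quad2C<c<3C.$$
Here $\delta>0$ is small and depends only on $\sigma$ and $\gamma$.

**Lemma 3** *Apply Algorithm 1 to (Q) from $(x_0,B_0)\in\mathcal U$, with any test satisfying (T1). Put $\kappa_k=\lambda_1^kA_1+\lambda_2^kA_2$. The run is infinite and has the following properties.*

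(a) *Each $\lambda^k$ is unique and positive, $d_k=(\sin\varphi_k/b_k)\,t_k$, and $0<\varphi_{k+1}<\varphi_k$.*

(b) *The iterates converge to a Pareto optimum $x^*=(\rho_*,0)$ with $\rho_*>\frac12$. Both $b_k$ and $\kappa_k$ tend to $1/\rho_*$.*

(c) *Both $\varphi_{k+1}/\varphi_k$ and $\|x_{k+1}-x^*\|/\|x_k-x^*\|$ equal $1-\alpha_k+o(1)$.*

*Proof* We prove by induction that
$$0<\varphi_k<\delta,\quad|\rho_k-1|<2\delta,\quad0<w_k<3C\delta,\quad\cos\varphi_k<\rho_kb_k<2,\quad C<c_k<3C.\tag{4}$$
Assume (4) up to index $k$. Implied constants depend only on $\sigma$ and $\gamma$. We have
$$\nabla Q_i(x_k)=(A_i\rho_k-\cos\varphi_k)\nu_k-\sin\varphi_k\,t_k.$$
Thus (3) is solved by the direction in (a), with the multiplier determined by
$$\kappa_k\rho_k=\cos\varphi_k+w_k\sin\varphi_k/b_k.\tag{5}$$
Indeed, $\kappa_k=1+O(\delta)$ lies in $(A_1,A_2)$, so this multiplier is positive. It is unique because the gradients differ.

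Condition (A) holds for $\alpha\le2(1-\sigma)b_k/A_2$. Since $b_k>\frac12$, we obtain $\alpha_k\ge\underline\alpha$. The step is orthogonal to $x_k$, so $\varphi_{k+1}=\varphi_k-\psi_k$ and $\rho_{k+1}=\rho_k/\cos\psi_k$, where
$$\tfrac12\underline\alpha\sin\varphi_k\le\tan\psi_k=\frac{\alpha_k\sin\varphi_k}{\rho_kb_k}<\tan\varphi_k.\tag{6}$$
In particular, $0<\varphi_{k+1}<\varphi_k$.

Since $y_k=\kappa_ks_k$, Lemma 1(c) gives $B_{k+1}=\kappa_kt_kt_k^{\mathrm T}+c_k\nu_k\nu_k^{\mathrm T}$. In the new frame,
$$\begin{aligned}b_{k+1}&=\kappa_k+(c_k-\kappa_k)\sin^2\psi_k,\\ w_{k+1}&=(c_k-\kappa_k)\sin\psi_k\cos\psi_k,\qquad c_{k+1}=c_k\kappa_k/b_{k+1}.\end{aligned}\tag{7}$$
Because $\sum_{j\le k}\psi_j<\delta$, both $\rho_{k+1}/\rho_0$ and $c_{k+1}/c_0$ are $1+O(\delta^2)$. These relations give (4) at index $k+1$, apart from the lower bound on $\rho_{k+1}b_{k+1}$. For that bound, (5)–(7) yield
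$$\begin{aligned}\rho_{k+1}b_{k+1}-\cos\varphi_{k+1}&\ge-\sin\varphi_{k+1}\tan\psi_k+\rho_{k+1}(c_k-\kappa_k)\sin^2\psi_k\\&\ge\tan^2\psi_k\,\big[\rho_{k+1}(c_k-\kappa_k)\cos^2\psi_k-2/\underline\alpha\big]>0,\end{aligned}$$
by the choice of $C$. This completes the induction and proves (a).

By (6), $\varphi_k\to0$. The radii increase to a limit $\rho_*$, and $\rho_*-\rho_k=O(\sum_{j\ge k}\psi_j^2)=O(\varphi_k^2)$. Now (5) and (7) give (b). Finally, $\psi_k/\varphi_k=\alpha_k+o(1)$ and $\|x_k-x^*\|=(\rho_*+o(1))\varphi_k$, which proves (c). ∎

### 5.2 Closing a Unit Step into a Cycle

A unit step near $x^*$ increases $Q_1+Q_2$. We now spend this increase on four Armijo steps that lead to the starting state of a reflected copy of the same step.

**Lemma 4** *For problem (Q), let a unit step $s_0$ lead from $(x_0,B_0)$ to $(x_1,B_1)$, and let $s_1$ be the direction at $(x_1,B_1)$. Put*
$$\varepsilon_j=s_j^{\mathrm T}B_js_j,\quad a_i=\frac{A_i\|s_0\|^2}{\varepsilon_0},\quad\beta=\frac{a_1+a_2}4-1,\quad\omega=\lambda_1^1a_1+\lambda_2^1a_2-1.$$
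*Suppose that $\lambda^0,\lambda^1$ are unique and positive, that $s_0,s_1$ are linearly independent, and that*
$$s_0^{\mathrm T}s_1\ge0,\qquad a_1,a_2\ge\tfrac14,\qquad(1-\sigma)\beta\ge4,\qquad\varepsilon_1\le\tfrac14\varepsilon_0,\qquad\omega^2\le\sigma.\tag{8}$$
*Then there are $z\in\mathbb R^2$ and regular functions $F_1,F_2$ such that:*

(a) *$F_2(x)=F_1(z-x)$, and each $F_i-Q_i$ is constant near $[x_0,x_1]$;*

(b) *four unit steps for $F$ lead from $(x_1,B_1)$ to $(z-x_0,B_0)$, and each is nonzero, has a unique multiplier and satisfies (A).*

*Proof* **Step 1: normalization.** Put $h=\beta+3$ and $\tau=\varepsilon_1/(h\varepsilon_0)$. Then $h\ge7$ and $h\tau\le\frac14$. The conclusions are invariant under affine changes of variables and a common scaling of the objectives. We may thus arrange
$$x_0=(0,-1),\qquad x_1=(0,0),\qquad s_1=(\tau,0),\qquad\varepsilon_0=1.$$
Let $\Sigma=[x_0,x_1]$ and $v_i=Q_i(x_1)$. Since the multipliers are positive, $\nabla Q_i(x_j)^{\mathrm T}s_j=-\varepsilon_j$ for $j=0,1$. Hence, for $0\le t\le1$,
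$$\begin{aligned}Q_i(0,-t)&=v_i-(a_i-1)t+\tfrac12a_it^2,\\ \nabla Q_i(0,-t)&=(-h-\Lambda_it,\ a_i-1-a_it),\end{aligned}\tag{9}$$
where $\Lambda_i\ge0$ by the first condition in (8). The step $s_0$ increases $Q_1+Q_2$ by $2\beta$. After adding a constant to one objective, we may therefore assume
$$Q_{3-i}(x_0)=v_i-\beta,\qquad i=1,2.$$

**Step 2: points and matrices.** Let $\eta>0$ be small. All asymptotic notation below refers to $\eta\to0$ with the other data fixed. Set
$$s_2=(1-\tau,0),\qquad s_3=(\eta^2,-\eta^6),\qquad s_4=(0,-\eta^4),\qquad x_{j+1}=x_j+s_j.$$
Put $z=x_0+x_5$ and write $\bar x=z-x$.

We prescribe $F_i=Q_i$ near $\Sigma$, and we impose $F_i(\bar x)=F_{3-i}(x)$ on all data. This determines $F$ near the vertical segment $\bar\Sigma$, whose upper endpoint is $x_5=\bar x_0$. In particular,
$$F_i(x_5)=v_i-\beta,\qquad\nabla F_i(x_5)=(h+\Lambda_{3-i},\,1).$$
Let $p=\nabla F_2(x_5)$ and $g_1=-B_1s_1=(-h,\omega)$. With $\vartheta>0$ to be chosen, define
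$$g_2=(1-\tau)g_1,\qquad g_3=\big(\vartheta\eta,\ (1+\vartheta)\eta^{-3}\big),\qquad g_4=p-B_0s_4.$$
Then $g_3^{\mathrm T}s_3=-\eta^3$ and $g_4^{\mathrm T}s_4=-\eta^4-s_4^{\mathrm T}B_0s_4$. Thus the following matrices are positive definite:
$$B_2=U(B_1,s_1,-\tau g_1),\quad B_5=B_0,\quad B_4=U(B_5,s_4,-g_4),\quad B_3=U(B_4,s_3,-g_3).$$

Let $q=(\eta^4,1)$, which is orthogonal to $s_3$. Lemma 1(b) gives
$$\|e_2\|^2_{B_3^{-1}}=\vartheta^2\|q\|^2_{B_4^{-1}}+\eta^9,\qquad\|q\|^2_{B_4^{-1}}\to\|e_2-p\|^2_{B_0^{-1}}>0.$$
The matrix $B_4$ does not depend on $\vartheta$, and $B_2$ depends on neither $\vartheta$ nor $\eta$. We can therefore choose $\vartheta\asymp1$ so that $\|e_2\|_{B_3^{-1}}=\|e_2\|_{B_2^{-1}}$. Lemma 1(a), together with Lemma 1(c) for $j=2$, now yields
$$B_js_j=-g_j,\qquad B_{j+1}=U(B_j,s_j,B_{j+1}s_j),\qquad j=1,\dots,4.\tag{10}$$

**Step 3: gradients.** Put $\lambda^2=\lambda^1$, $\lambda^3=(1,0)$ and $\lambda^4=(0,1)$. We require
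$$\nabla F_{\lambda^j}(x_j)=g_j,\qquad\nabla F_{\lambda^j}(x_{j+1})=g_j+B_{j+1}s_j,\qquad j=1,\dots,4.\tag{11}$$
The requirements at $x_1$ and $x_5$ already hold. Those at $x_2$ hold with the choice $\nabla F_i(x_2)=\nabla F_i(x_1)-\tau g_1$. At each of $x_3$ and $x_4$, the two requirements determine both gradients. By Lemma 1(c),
$$\nabla F_2(x_3)=Ng_3+O(1),\qquad\nabla F_1(x_4)=g_3+N'g_4+O(\eta^2),\qquad N\asymp N'\asymp\eta^{-2}.$$
The resulting signs and orders, in the sense of $\asymp$, are as follows.

| gradient | first entry | second entry | product with $s_3$ | product with $s_4$ |
|---|---|---|---|---|
| $\nabla F_1(x_3)=g_3$ | $\eta$ | $\eta^{-3}$ | $-\eta^3$ | $-\eta$ |
| $\nabla F_2(x_3)$ | $\eta^{-1}$ | $\eta^{-5}$ | $-\eta$ | $-\eta^{-1}$ |
| $\nabla F_1(x_4)$ | $\eta^{-2}$ | $\eta^{-3}$ | $1$ | $-\eta$ |
| $\nabla F_2(x_4)=g_4$ | $1$ | $1$ | $\eta^2$ | $-\eta^4$ |

At $x_2$, the two gradients differ and have the same product with $s_2$. Together with the table, this shows that $(s_j,\lambda^j)$ is the unique solution of (3) at $(x_j,B_j)$. By (10) and (11), a unit step leads from $(x_j,B_j)$ to $(x_{j+1},B_{j+1})$ for $j=1,\dots,4$.

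**Step 4: values.** For $j=1,3,4$ and both $i$, we have $\nabla F_i(x_j)^{\mathrm T}s_j<\min\{0,\nabla F_i(x_{j+1})^{\mathrm T}s_j\}$. For these $j$, prescribe
$$F_i(x_{j+1})-F_i(x_j)=\sigma\nabla F_i(x_j)^{\mathrm T}s_j+(1-\sigma)\min\{0,\nabla F_i(x_{j+1})^{\mathrm T}s_j\}.\tag{12}$$
This defines the values at $x_2$ from those at $x_1$, and the values at $x_4,x_3$ from those at $x_5$. These three steps satisfy (A), and
$$\nabla F_i(x_j)^{\mathrm T}s_j<F_i(x_{j+1})-F_i(x_j)<\nabla F_i(x_{j+1})^{\mathrm T}s_j,\qquad j=1,3,4.\tag{13}$$
Also,
$$F_i(x_2)=v_i-h\tau+(1-\sigma)h\tau^2,\qquad F_i(x_3),\,F_i(x_4)=v_i-\beta+O(\eta).$$
The remaining step satisfies (A) as well, because $(1-\sigma)\beta\ge4$ gives
$$F_i(x_3)-F_i(x_2)\le-\beta+\tfrac14+O(\eta)<-\sigma h\le\sigma\nabla F_i(x_2)^{\mathrm T}s_2.$$

**Step 5: convex extension.** Let $K_0=\Sigma\cup\{x_2,x_3,x_4\}$ and $K=K_0\cup\bar K_0$. Near each isolated point of $K$, let $F_i$ be the quadratic with the prescribed value and gradient and with Hessian $I$. We check (2) for both objectives. By symmetry, it suffices to consider tangent planes based in $K_0$.

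Let $S=\bar\Sigma\cup\{\bar x_2,x_3,x_4\}$. Its points have first coordinate at least $1-\tau$ and second coordinate in $[-1-o(1),0]$. By (9) and Step 4,
$$F_i\ge v_i-\beta-1-h\tau\ge v_i-\beta-\tfrac54\quad\text{on }S.$$

*(i) Planes based in $\Sigma\cup\{x_2\}$, evaluated on $S$.* Such a plane is at most $v_i$ at $x_1$. Its first slope is at most $-h(1-\tau)$, and its second slope is at least $-1$. At $x_2$, the last bound uses $\tau|\omega|\le\frac14\le a_i$. On $S$, the plane is therefore at most
$$v_i-h(1-\tau)^2+1+o(1)\le v_i-\beta-\tfrac32+o(1).$$
This proves (2) with a margin of $\frac14-o(1)$.

*(ii) Planes based in $\Sigma$, evaluated off $S$.* On $\Sigma$, use the strict convexity of $Q_i$. At $x_2$, the plane is at most $v_i-h\tau$, which leaves the margin $(1-\sigma)h\tau^2$. At $\bar x_4=x_0+s_4$, it is at most $F_i(x_0)+\eta^4$, and this is less than $F_i(\bar x_4)$ by (13). From $\bar x_4$ to $\bar x_3=\bar x_4+s_3$, the plane decreases while $F_i$ increases.

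*(iii) Planes based at $x_2$, evaluated off $S$.* At $(0,-t)\in\Sigma$, the value of $F_i$ exceeds the plane by
$$\sigma h\tau^2-\tau\omega t+\tfrac12a_it^2.$$
Since $\omega^2<2\sigma ha_i$, this has a positive minimum independent of $\eta$. The inequality extends to $\bar x_3$ and $\bar x_4$, whose positions and values tend to those of $x_0$.

*(iv) Planes based at $x_3$ or $x_4$, evaluated at $x_3,x_4,x_5$.* By (13), only the planes at $x_3$ evaluated at $x_5$ remain. Note that $\nabla F_1(x_4)^{\mathrm T}s_4=g_3^{\mathrm T}s_4-g_4^{\mathrm T}s_3$. Hence (12) and the table give
$$F_1(x_5)-F_1(x_3)=\sigma g_3^{\mathrm T}s_4+O(\eta^2)>g_3^{\mathrm T}(s_3+s_4).$$
For $F_2$, the change in value is $O(\eta)$, while the change in the plane is of order $-\eta^{-1}$.

*(v) The planes in the first three rows of the table, evaluated at the other points.* Their first slopes are positive, and their second slopes tend to $+\infty$. At $x_1$ and $x_2$ they are at most $v_i-\beta+o(1)$, so they lie below $F_i$. In view of (iv), they lie below $F_i$ at the upper endpoints of both $\Sigma$ and $\bar\Sigma$. They remain below on both segments, since the vertical slopes of $F_i$ there are bounded. At $\bar x_2,\bar x_3,\bar x_4$, the first coordinate is less than $1$ and the second tends to $-1$, so the planes tend to $-\infty$.

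*(vi) The plane of $F_2$ at $x_4$, evaluated at the other points.* It lies below $F_2$ at $x_5$. Its second slope exceeds $1$, while that of $F_2$ on $\bar\Sigma$ is at most $1$. It therefore lies below $F_2$ on $\bar\Sigma$. The remaining points form $\bar S\cup\{\bar x_2\}$. There the plane differs by $O(\eta^4)$ from the plane of $F_2$ at $x_5=\bar x_0$. By symmetry, (i) and (ii) give the latter plane a margin bounded away from zero.

Thus (2) holds for small $\eta$. Extend $F_1$ by Lemma 2 and set $F_2(x)=F_1(z-x)$. These functions carry all the prescribed data. ∎

### 5.3 The Main Theorem

**Theorem 2** *Let $\sigma,\gamma\in(0,1)$, and equip Algorithm 1 with any memoryless test. At least one of the following holds.*

(a) *There are a regular problem with $n=m=2$ and an initial pair $(x_0,B_0)$ for which $(x_k,B_k)$ has period ten and no $x_k$ is Pareto critical.*

(b) *On (Q), every run from $\mathcal U$ is infinite, takes only finitely many unit steps, and converges to a point $x^*$ with*
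$$\liminf_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge1-\gamma.$$

*In particular, no memoryless test makes the method both globally convergent on regular problems and superlinearly convergent on (Q), even in the R-superlinear sense.*

*Proof* If every run from $\mathcal U$ takes only finitely many unit steps, then eventually $\alpha_k\le\gamma$, and Lemma 3 gives (b).

Otherwise, some run has $\alpha_k=1$ for infinitely many $k$. We check that Lemma 4 applies to such a step when $k$ is large. By Lemma 3(a), the multipliers are unique and positive, and $d_k,d_{k+1}$ form a nonzero acute angle. Along these indices, Lemma 3(b) and (c) give
$$a_i=\frac{A_i}{b_k}\to A_i\rho_*>\frac{A_i}2,\qquad\omega=\frac{\kappa_{k+1}}{b_k}-1\to0,\qquad\frac{\varepsilon_1}{\varepsilon_0}=\frac{b_k\sin^2\varphi_{k+1}}{b_{k+1}\sin^2\varphi_k}\to0.$$
By the choice of $A_1$ and $A_2$, condition (8) holds eventually.

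Fix one such step, renumber it as step $0$, and let $F$ and $z$ be given by Lemma 4. Near $[x_0,x_1]$, the problems $F$ and $Q$ differ only by constants. The test accepted this unit step for $Q$, so it accepts it for $F$. By (T1), it also accepts the next four unit steps, and the run reaches $(z-x_0,B_0)$.

The reflection $x\mapsto z-x$, combined with relabeling, leaves $F$ unchanged. By (T2), the next five steps are the reflections of the first five. Hence $(x_{10},B_{10})=(x_0,B_0)$. All ten directions are nonzero, which proves (a). ∎

**Remark 2** The slow convergence in (b) is caused by the test. By Lemma 3, unit steps converge Q-superlinearly from every pair in $\mathcal U$. The limit is also nondegenerate: its multiplier is unique and positive.

**Remark 3** Along the runs of Lemma 3 we have $r(x_k)=\sin\varphi_k$, $\rho_kb_k\to1$ and $\kappa_k/b_k\to1$. The trial unit step therefore eventually satisfies (AA) and more than halves $r$. Consequently, even the safeguarded test of Example 1 cycles on some regular problem.

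## 6 Global and Superlinear Convergence with One Stored Number

We now use (AA) only when the direction is shorter than a stored threshold. A geometrically decreasing threshold of this kind appears in [17].

**Algorithm 2** (variable metric method with one stored number)

*Data:* those of Algorithm 1, and $D_0>0$. Run Algorithm 1 with the following choice in step 2.

- If $\|d_k\|\le D_k$, use (AA) and set $D_{k+1}=D_k/2$.
- Otherwise, use (A) and set $D_{k+1}=D_k$.

**Assumption 1** Each $F_i$ is $C^2$, and $\mu I\le\nabla^2F_i\le LI$ on $\mathbb R^n$ with $\mu>0$.

If Algorithm 2 stops, it has found a Pareto optimum. We therefore consider infinite runs.

**Theorem 3** *Suppose that Assumption 1 holds, and let $x_0$, $B_0>0$ and $D_0>0$ be arbitrary.*

(a) *The iterates of Algorithm 2 converge R-linearly to a Pareto optimum $x^*$.*

(b) *Suppose also that the Hessians are locally Lipschitz and that exactly one $\lambda^*\in\Delta_m$ satisfies $\nabla F_{\lambda^*}(x^*)=0$. Then $B_k$ and $B_k^{-1}$ are bounded, every sufficiently late iteration uses (AA) with $\alpha_k=1$, and the convergence is Q-superlinear.*

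*Proof* (a) We use the potential $\Phi(B)=\operatorname{tr}B-\ln\det B>0$ of Byrd and Nocedal [11]. In this proof, put
$$r_k=r(x_k),\qquad q_k=\frac{d_k^{\mathrm T}B_kd_k}{\|d_k\|^2},\qquad c_k=\frac{d_k^{\mathrm T}B_kd_k}{\|d_k\|\|g_k\|}\in(0,1].$$
Taking the trace and determinant of the update gives
$$\Phi(B_{k+1})=\Phi(B_k)+\epsilon_k-E_k,\tag{14}$$
where
$$\epsilon_k=\frac{\|y_k\|^2}{s_k^{\mathrm T}y_k}-1-\ln\frac{s_k^{\mathrm T}y_k}{\|s_k\|^2},\qquad E_k=-2\ln c_k+\Big(\frac{q_k}{c_k^2}-1-\ln\frac{q_k}{c_k^2}\Big)\ge0.$$
Since $\epsilon_k\le L-1-\ln\mu$, there is $M$ with $\sum_{j<k}E_j\le Mk$ for all $k$. Call $j$ *good* if $E_j\le2M$. At least half of the indices $j<k$ are good, and $c_j\asymp q_j\asymp1$ on good indices.

By (3), $d_k^{\mathrm T}B_kd_k\le-\nabla F_\lambda(x_k)^{\mathrm T}d_k$ for every $\lambda\in\Delta_m$. Therefore
$$q_k\|d_k\|=c_k\|g_k\|\le r_k\le\|g_k\|.\tag{15}$$
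Define
$$u(x)=\min_{\lambda\in\Delta_m}\big(F_\lambda(x)-\min F_\lambda\big)^{1/2},\qquad V_k=u(x_k)+4\sqrt L\,D_k.$$
Here $u^2$ is the dual form of the merit function in [19]. Assumption 1 gives $u\asymp r$ and shows that $u$ is $\sqrt L$-Lipschitz. By (15), $u(x_k)\asymp\|d_k\|$ on good indices.

If iteration $k$ uses (AA), then $\|s_k\|\le D_k$, so $V_{k+1}\le V_k-\sqrt L\,D_k$. If $k$ is also good, then $V_k=O(D_k)$.

If iteration $k$ uses (A), then
$$u(x_{k+1})^2\le u(x_k)^2-\sigma\alpha_kq_k\|d_k\|^2,\qquad\alpha_k\ge\min\{1,\,2\gamma(1-\sigma)q_k/L\}.$$
If $k$ is also good, then $D_k<\|d_k\|$ gives $V_k=O(u(x_k))$.

Thus $V_k$ never increases, and it contracts by a fixed factor at every good index. Hence $r_k=O(\varrho^k)$ for some $\varrho\in(0,1)$. Both tests decrease $F_{\lambda^k}$, so strong convexity and (15) give
$$\tfrac\mu2\|s_k\|^2\le-g_k^{\mathrm T}s_k\le r_k\|s_k\|.$$
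It follows that $\|x_k-x^*\|=O(\varrho^k)$ for some $x^*$ with $r(x^*)=0$.

(b) For the analysis, change variables so that $\nabla^2F_{\lambda^*}(x^*)=I$, and define the quantities in (14) and (15) in the new variables. Those relations and the R-linear estimates remain valid.

Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Applied to $\{\lambda\in\Delta_m:\nabla F_\lambda(x^*)=0\}=\{\lambda^*\}$ and combined with (15), it gives
$$\|\lambda^k-\lambda^*\|=O(\|g_k\|+\|x_k-x^*\|)=O(\varrho^k/c_k).$$
Hence $\|y_k-s_k\|/\|s_k\|=O(\varrho^k/c_k)$. By Assumption 1, there is then a constant $M'>0$ with
$$\epsilon_k\le M'\min\{1,\varrho^k/c_k\}\le M'e^{M'}\varrho^k-\ln c_k\le M'e^{M'}\varrho^k+\tfrac12E_k.$$
The second inequality follows by treating $c_k\le e^{-M'}$ and $c_k>e^{-M'}$ separately.

Substitution in (14) shows that $\Phi(B_k)$ is bounded and $\sum_kE_k<\infty$. Consequently, $B_k$ and $B_k^{-1}$ are bounded, $c_k\to1$, $q_k\to1$, and $\|d_k\|\asymp r_k\to0$. Moreover, $\lambda^k\to\lambda^*$ and
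$$\frac{\|(B_k-I)d_k\|^2}{\|d_k\|^2}=\frac{q_k^2}{c_k^2}-2q_k+1\to0.$$
With $\theta_k=-\frac12q_k\|d_k\|^2$, Taylor's formula now gives
$$F_{\lambda^k}(x_k+d_k)-F_{\lambda^k}(x_k)=\theta_k+o(\|d_k\|^2),\qquad\nabla F_{\lambda^k}(x_k+d_k)=o(\|d_k\|).$$
So any sufficiently late iteration that uses (AA) takes the unit step, and then $\|d_{k+1}\|=O(r_{k+1})=o(\|d_k\|)$.

This last estimate also holds in the original norm. Thus $\|d_{k+1}\|\le D_k/2$, and the next iteration uses (AA) again. Iterations with (AA) occur infinitely often, since otherwise $D_k$ would be eventually constant while $d_k\to0$. All late iterations therefore use (AA) with unit steps.

Finally, $\|s_{k+1}\|=o(\|s_k\|)$ implies $\|x_{k+1}-x^*\|=o(\|s_k\|)$, and hence $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. ∎

## 7 Conclusions

We have answered the global convergence question of [6] in the negative and identified the obstruction.

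1. The aggregated line search can fail on a smooth strongly convex problem, and the failure is stable under perturbation.
2. With two objectives, every memoryless relaxation of the Armijo test loses either global or superlinear convergence. With one objective, the Armijo test has both.
3. One stored threshold is enough for global convergence on strongly convex problems. When the limit has a unique multiplier and the Hessians are locally Lipschitz, the safeguarded method eventually performs the iteration of [6] and converges superlinearly.

Theorem 2 keeps the direction (1) and the BFGS update fixed, and it allows arbitrary positive definite initial matrices. It does not cover rescaled directions, curved searches, or tests that reject some Armijo steps, such as Wolfe-type rules. We also leave open the exact rate of Algorithm 2 when the multiplier is not unique.
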